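# Local Minima in Variance Function Partially Linear Single-Index Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least squares fits used for heteroscedastic regression when the mean and, through a known link $g$, the scale are partially linear single-index functions. We ask when the population profile criteria have local minima other than the truth, for Gaussian covariates of dimension at least two. Among smooth increasing links with $g'\le C(1+|g|)$, the variance criterion has no such minima, for every bounded nonconstant smooth inner function, if and only if $g$ is affine or exponential. Every other link admits a spurious minimum that mistakes the linear direction for the index. For the softplus and logistic links this occurs arbitrarily close to an ordinary generalized linear model. Under the exponential link and growth conditions, the inverse-variance weighted criterion for the mean is free of spurious minima for every nonlinear mean if and only if the two indices are parallel or the log scale is a polynomial of degree at most two. The spurious minima persist in large samples for a Lipschitz sieve fit.

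**Keywords:** Collapsibility; Link function; Nonconvex optimization; Partially linear single-index model; Profile least squares; Variance function estimation

## 1 Introduction

Lian, Liang and Carroll (2015) introduced the model

$$Y=\mu(X)+g\{v(X)\}\epsilon,\tag{1}$$
$$\mu(X)=m_\mu(X^T\alpha)+X^T\beta,\tag{2}$$
$$v(X)=m_v(X^T\theta)+X^T\zeta.\tag{3}$$

Here $g$ is known, $m_\mu$ and $m_v$ are unknown, $\|\alpha\|=\|\theta\|=1$ and $\alpha^T\beta=\theta^T\zeta=0$. The error is independent of $X$, with $E\epsilon=0$ and $E|\epsilon|=1$. Their theory allows any smooth $g$, although they observe that the identity and the exponential are the usual choices. Every stage of their procedure is a possibly weighted least squares fit of a function

$$g\{m(X^Ta)+X^Tb\},\qquad \|a\|=1,\quad a^Tb=0.\tag{4}$$

This fit is not convex. Asymptotic theory describes the solution near the truth, and does not say whether a local search can stop somewhere else. We ask which links, and which weights, make that impossible.

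The two ingredients of (4) have been studied separately, and neither creates spurious minima. If $m$ is linear, population least squares has none for increasing links, under regularity conditions (Mei, Bai and Montanari, 2018; Ma, 2021). If the linear term is absent, $g$ is absorbed into $m$ and one has a single-index model. For Gaussian covariates that model has been analysed by Hermite expansion (Dudeja and Hsu, 2018; Ben Arous, Gheissari and Jagannath, 2021). Bietti et al. (2022) treated an unknown $m$, and Bietti, Bruna and Pillaud-Vivien (2023) proved that the profile criterion has no spurious minima, even with several indices. Bruna, Pillaud-Vivien and Zweig (2023) obtained positive results for some non-Gaussian designs with $m$ known. The combination (4) joins the generalized model of Carroll et al. (1997) to the unpartitioned covariates of Xia, Tong and Li (1999). We know of no corresponding result for it.

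We show that, for Gaussian covariates, the combination is safe exactly for the two customary links and their affine transforms. These are also the links for which omitting an independent covariate leaves the other coefficients unchanged, the collapsibility property of Gail, Wieand and Piantadosi (1984). The connection is direct. A fit that misses $\theta$ has in effect omitted $m_v(X^T\theta)$. Under a noncollapsible link the omission makes the effect of $X^T\zeta$ appear nonlinear, and the fit can then settle on $\zeta$ as its index. We also determine exactly when the weighting that makes the mean estimate efficient can introduce spurious minima.

Section 2 defines the criteria. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Assumptions and proofs are in the Appendix.

## 2 Estimation Criteria

### 2.1 Outline of the Fits

Throughout, $X\sim\mathrm{Normal}(0,I_p)$ with $p\ge2$. An affine change of variables covers any nonsingular Gaussian design. Given a weight $w$ and a regression function $r(x)=g\{m_0(x^Ta_0)+x^Tb_0\}$, define

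$$Q(a,b)=\inf_m E\Big(w(X)\big[r(X)-g\{m(X^Ta)+X^Tb\}\big]^2\Big),\tag{5}$$

where $m$ ranges over measurable functions. Up to additive constants, the population criteria of Lian et al. are three cases of (5).

- The initial mean criterion $Q_\mu$ has the identity link, $r=\mu$ and $w=1$.
- The variance criterion $Q_v$ has link $g$, $r=g(v)=E\{|Y-\mu(X)|\mid X\}$ and $w=1$.
- The weighted mean criterion $Q_w$ has the identity link, $r=\mu$ and $w=1/g^2(v)$.

A scale must be positive, but (5) makes sense for any $r$, and we do not require $g>0$.

### 2.2 Preliminaries

Adding a multiple of $a$ to $b$ does not change the class of functions (4). The parameter is therefore the **line** $L=b+\mathbb Ra$ in $\mathbb R^p$, and the constraint $a^Tb=0$ selects its point nearest the origin. We write $Q(L)$, and denote the true line by $L_0=b_0+\mathbb Ra_0$. Lines carry the topology of the pairs $(\pm a,b)$.

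**Lemma 2.1** *Under Assumptions A, $Q$ is continuous and vanishes only at $L_0$. The infimum in (5) may be restricted to bounded Lipschitz $m$.*

We call $Q$ **benign** if every line $L\ne L_0$ is joined to $L_0$ by a continuous path along which $Q$ strictly decreases. The truth is then the only local minimum.

A **trap** is a compact set $K$ of lines such that $L_0\notin K$ and $\min_KQ<\min_{\partial K}Q$. A trap contains a local minimum that is not global, and a descent path that starts in $K$ below the boundary level cannot leave. Every strict local minimum other than $L_0$ lies in a trap.

## 3 Main Results

### 3.1 Variance Function Estimation

Call $g$ **collapsible** if $g''/g'$ is constant, that is, if $g$ is affine or $g(v)=c_1+c_2e^{c_3v}$.

**Theorem 3.1** *Suppose that Assumptions A hold, $g$ is collapsible, and $w(x)=w_0(x^Ta_0)\exp(x^T\gamma)$ for some function $w_0$ and vector $\gamma$. Then $Q$ is benign.*

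*A decreasing path from $L$ has two stages. First translate $L$ along a shortest segment joining it to $L_0$. Then rotate it about the meeting point, through the smaller angle, onto $L_0$. The distance from $b_0$ to the moving line never increases.*

**Remark 1** The theorem covers $Q_\mu$, and covers $Q_v$ for the two usual links. With the exponential link it also covers the variance fit reweighted by $1/g^2(v)$, which Lian et al. consider in their discussion. The unweighted identity case is essentially the known single-index result.

For the converse, put $L_1=\mathbb R\zeta$. This is the parameter $a=\zeta/\|\zeta\|$, $b=0$. It takes the true linear direction as the index and omits $\theta$ altogether.

**Theorem 3.2** *Suppose that $g$ satisfies A1 and is not collapsible. Fix $\theta$, any $\zeta\ne0$ orthogonal to $\theta$, and any sufficiently small $\delta>0$. Let $m_v(t)=\delta\cos(\omega t)$. Let $K$ be any compact neighbourhood of $L_1$ that contains no line parallel to $\theta$.*

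*Then $K$ is a trap for $Q_v$ for all large $\omega$. As $\omega\to\infty$, the minimizers of $Q_v$ over $K$ converge to $L_1$, and $\min_{\partial K}Q_v-\min_KQ_v$ has a positive limit.*

Together these theorems give the classification.

**Corollary 3.1** *Let $g$ satisfy A1. Then $Q_v$ has no spurious local minimum, for all $(\theta,\zeta)$ and all bounded nonconstant smooth $m_v$, if and only if $g$ is affine or of the form $c_1+c_2e^{c_3v}$.*

The traps in Theorem 3.2 can be made very wide, but the inner function oscillates rapidly. For smoother links oscillation is unnecessary. Put $q=g''/g'$ and

$$\Gamma(c)=E\{g'(c+X^T\zeta)^2\,q''(c+X^T\zeta)\}.$$

**Theorem 3.3** *Suppose that $g$ satisfies B1 and is not collapsible. Fix $\theta$ and any $\zeta\ne0$ orthogonal to $\theta$. Then $\Gamma(c)\ne0$ outside a discrete set of $c$.*

*Let $f$ be bounded, continuous and even, and put $f_2=E\{f(T)(T^2-1)\}$ with $T$ standard normal. Let $m_v=c+\delta f$. If $\delta f_2\Gamma(c)<0$ and $|\delta|$ is sufficiently small, then $L_1$ is a strict local minimum of $Q_v$ and is not global.*

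**Remark 2** If $f_2\ne0$ and $\Gamma(c)\ne0$, one of the two signs of $\delta$ always meets the condition. Thus a small even departure from a generalized linear model, of almost any shape, creates a spurious minimum in one of its two orientations.

### 3.2 Weighted Mean Function Estimation

**Theorem 3.4** *Let $g=\exp$, let $m_v$ satisfy B2, and fix $(\alpha,\beta,\theta,\zeta)$.*

*(a) If $\alpha=\pm\theta$, or if $m_v$ is a polynomial of degree at most two, then $Q_w$ is benign for every nonaffine $m_\mu$ satisfying B2.*

*(b) In every other case there is a smooth nonaffine $m_\mu$ satisfying B2 for which $Q_w$ has a trap.*

**Remark 3** Part (b) uses the true variances, and $Q_\mu$ is benign for the same data. The trap is therefore caused by the weighting itself. It requires $\alpha\ne\pm\theta$, the freedom that distinguishes (1)–(3) from a model with a common index. The initial unweighted fit thus has a second use besides supplying residuals: its population criterion leads to the correct starting point.

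### 3.3 Sample Criteria

Let $(X_i,R_i)$ be independent copies of $(X,R)$, with $E(R\mid X)=r(X)$ and $E\{w(X)R^2\}<\infty$. Let $\mathcal M_k$ be the functions whose absolute value and Lipschitz constant are at most $k$. Define

$$Q_n(L)=\min_{m\in\mathcal M_{k_n}}n^{-1}\sum_{i=1}^nw(X_i)\big[R_i-g\{m(X_i^Ta)+X_i^Tb\}\big]^2 .$$

**Proposition 3.1** *Suppose that Assumptions A hold and $k_n\to\infty$ sufficiently slowly. Then $Q_n\to Q+E[w(X)\{R-r(X)\}^2]$ in probability, uniformly on compact sets. This remains true if $R_i$ is replaced by $\hat R_i$, provided $n^{-1}\sum_iw(X_i)(\hat R_i-R_i)^2\to0$ in probability. Consequently:*

*(a) every trap for $Q$ contains a local minimum of $Q_n$ with probability tending to one;*

*(b) under the conditions of Theorem 3.1, the largest increase of $Q_n$ along the paths of that theorem, over any bounded set of starting lines, tends to zero in probability.*

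## 4 Examples

### 4.1 Softplus and Logistic Links

Let $\Lambda(v)=1/(1+e^{-v})$ and $f(t)=\cos(t/2)$, so that $f_2=-e^{-1/8}/4<0$. Both links below satisfy B1.

The softplus link $g(v)=\log(1+e^v)$ is a common way to keep a scale positive. Here $g'=\Lambda$ and $q''=-\Lambda''$. The function $-\Lambda''$ is odd and is positive on $(0,\infty)$, where also $\Lambda(s)^2>\Lambda(-s)^2$. Hence $\Gamma(0)>0$. For every $\zeta\ne0$ and all small $\delta>0$, the scale function

$$\log\big[1+\exp\{\delta\cos(X^T\theta/2)+X^T\zeta\}\big]$$

therefore produces a spurious strict local minimum of $Q_v$. With the exponential link and the same $v$ there is none.

For $g=\Lambda$, the function $(g')^2q''=-2(\Lambda')^2\Lambda''$ is odd and is positive on $(0,\infty)$. So $\Gamma(c)$ has the sign of $c$, and $m_v(t)=c+\delta\cos(t/2)$ gives a spurious minimum for every $c>0$ and all small $\delta>0$.

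### 4.2 The Simulation Models of Lian et al.

Both of their simulation models have Gaussian covariates, the exponential link, nonparallel indices and a bounded nonconstant $m_v$. By Theorem 3.1, $Q_\mu$ and $Q_v$ are benign in both. By Theorem 3.4, each of the two variance functions gives $Q_w$ a trap for some mean function. We do not claim this for the two mean functions that they used.

## 5 Discussion and Extensions

For Gaussian covariates the customary links have a computational justification. Within the class A1 they are the only links whose population variance fit is always free of spurious minima. With another link, the proofs suggest refitting from a new start whenever the estimated linear part is close to zero.

A benign criterion need not be quick to minimize. It may be nearly flat far from the truth, and a sample criterion may have shallow minima there. Proposition 3.1(b) excludes only barriers of nonvanishing height along the stated paths.

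Our sample result uses a Lipschitz sieve and known weights. We have not analysed the local linear sample criteria of Lian et al., whose theory assumes compactly supported covariates. Nothing here contradicts their limit theorems for the consistent solution. The classification for quasi-likelihood criteria and for multiple indices remains open.

## Appendix

### A.1 Assumptions

The letter $C$ denotes a finite constant that may change between appearances. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The standard normal density is $\phi$.

**Assumptions A:**

**A1** The link $g$ is twice continuously differentiable on $\mathbb R$, and $0<g'\le C(1+|g|)$.

**A2** The function $m_0$ is continuous and not affine. The weight $w$ is continuous and positive, and $E[w(X)\{1+r^2(X)\}e^{\lambda\|X\|}]<\infty$ for all $\lambda$.

**Assumptions B:**

**B1** The link $g$ is four times continuously differentiable, $g'>0$, and $|g^{(j)}|\le Cg'$ for $j=2,3,4$.

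**B2** The functions $m_\mu$ and $m_v$ are continuous, $|m_\mu(u)|\le Ce^{C|u|}$, and $|m_v(t)|\le C+c_vt^2$ for some $c_v<1/4$.

Assumption A1 implies $|g(v)|+g'(v)\le Ce^{C|v|}$. Assumption B1 implies A1, and also $e^{-C|y|}\le g'(v+y)/g'(v)\le e^{C|y|}$. When $g=\exp$, B2 gives the integrability in A2 for all three criteria.

### A.2 Proof of Lemma 2.1

Truncate $m$ at $\pm k$ to obtain $m_k$. Since $g$ is monotone,

$$|g(m_k+x^Tb)|\le|g(m+x^Tb)|+|g(x^Tb)|.$$

By dominated convergence, bounded $m$ suffice in (5). A bounded measurable function is an almost everywhere limit of uniformly bounded Lipschitz functions, so these suffice too. For each such $m$ the expectation in (5) is continuous in $(a,b)$. Hence $Q$ is upper semicontinuous.

For lower semicontinuity, let $\pi$ be $w$ times the density of $X$. Then $Q(L)=\int I_L(t)\,dt$, where

$$I_L(t)=\inf_{z\in\mathbb R}\int_{a^\perp}\{r(ta+y)-g(z+y^Tb)\}^2\pi(ta+y)\,dy .$$

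Indeed, for almost every $t$ the inner integral is finite and continuous in $z$, so a nearly optimal rational $z$ can be chosen measurably.

Let $L_j\to L$, and identify $a_j^\perp$ with $a^\perp$ by rotations tending to the identity. Fix $t$. Along a subsequence attaining $\liminf I_{L_j}(t)$, nearly optimal values $z_j$ converge to some $z_*\in[-\infty,\infty]$. By Fatou's lemma, the liminf is at least the inner integral at $z_*$, with $g(\pm\infty)$ read as limits. That integral is at least $I_L(t)$: this is trivial if $g(z_*)$ is infinite, and otherwise follows by dominated convergence for almost every $t$. A second use of Fatou's lemma gives $\liminf Q(L_j)\ge Q(L)$.

Finally, suppose $Q(L)=0$. Along a subsequence, the fitted functions converge to $r$ almost everywhere. Inverting $g$ shows that the continuous function $m_0(x^Ta_0)+x^T(b_0-b)$ is invariant under translations in $a^\perp$. If some $u\perp a$ had $u^Ta_0\neq0$, then $m_0$ would be affine. So $a=\pm a_0$, and invariance then gives $b=b_0$. ∎

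### A.3 Proof of Theorem 3.1

After rescaling, we may take $g$ to be the identity or the exponential.

**Step 1.** Let $x_*$ be a point of $L_0$ nearest to $L$. We translate both lines by $-x_*$, which subtracts $x^Tx_*$ from the true and fitted predictors. For the identity link this leaves (5) unchanged. For the exponential link it leaves (5) unchanged if $w$ is multiplied by $\exp(2x^Tx_*)$, and the new weight is still of the assumed form.

We may therefore assume that

$$L_0=\mathbb Ra_0,\qquad r(X)=f(T),\qquad T=X^Ta_0,\qquad L=du+\mathbb Ra.$$

Here $d\ge0$, and if $d>0$ then $u$ is a unit vector orthogonal to both $a$ and $a_0$. The function $f$ is nonconstant because $m_0$ is not affine, and it is positive for the exponential link.

Normalize $Ew(X)=1$, and take expectations under the law with density $w$ relative to that of $X$. Under this law $T$ has a positive density. The projection of $X$ on $a_0^\perp$ is independent of $T$, and is normal with identity covariance.

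**Step 2.** Suppose $d>0$. The variable $Z=X^Tu$ is normal with unit variance and is independent of $(T,X^Ta)$. Put $V(a)=E[\mathrm{var}\{f(T)\mid X^Ta\}]$. For the identity link,

$$Q(su+\mathbb Ra)=V(a)+s^2.$$

For the exponential link, the fit is $h(X^Ta)e^{sZ}$ with $h>0$. The best $h$ is $E(f\mid X^Ta)\,Ee^{sZ}/Ee^{2sZ}$. Since $(Ee^{sZ})^2/Ee^{2sZ}=e^{-s^2}$,

$$Q(su+\mathbb Ra)=V(a)+(1-e^{-s^2})\,\|E(f\mid X^Ta)\|^2 .$$

In both cases $Q$ strictly decreases as $s$ moves from $d$ to $0$.

**Step 3.** For both links, $Q(\mathbb Ra)=V(a)$. Choose the sign of $a$ so that $a=a_0\cos\psi+e\sin\psi$, with $e$ a unit vector orthogonal to $a_0$ and $0\le\psi\le\pi/2$. We show that $V$ is strictly increasing in $\psi$. By continuity, it suffices to compare $0<\psi_1<\psi_2<\pi/2$.

Conditioning on $X^Ta$ is the same as conditioning on $T+X^Te\tan\psi$. For the two angles we can realize these variables as $Y_1$ and $Y_2=Y_1+N$, where $N$ is a nondegenerate normal variable independent of $(T,Y_1)$. This is the usual garbling comparison (Blackwell, 1953). It gives

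$$V(\psi_2)-V(\psi_1)=\|E(f\mid Y_1)-E(f\mid Y_2)\|^2 .$$

The pair $(Y_1,Y_2)$ has a positive density on $\mathbb R^2$. So the right side can vanish only if $E(f\mid Y_1)$ is constant. In that case the finite signed measure $\{f(t)-Ef\}P(T\in dt)$ has zero convolution with a normal density. Taking Fourier transforms shows that $f$ is constant, a contradiction.

Finally, the squared distance from a point $ta_0$ of $L_0$ to the moving line is $s^2+t^2\sin^2\psi$, which does not increase in either stage. ∎

### A.4 Proof of Theorem 3.2

**Step 1.** Define

$$\bar g(s)=\frac1{2\pi}\int_0^{2\pi}g(s+\delta\cos u)\,du,\qquad \eta=g^{-1}\circ\bar g .$$

We claim that $\eta$ is not affine for any sufficiently small $\delta>0$. Suppose it is affine along a sequence $\delta\to0$. Since $|\eta(s)-s|\le\delta$, we must have $\eta(s)=s+d_\delta$ with $d_\delta\to0$. Expanding $\bar g(s)=g(s+d_\delta)$ at fixed $s$ gives

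$$\delta^2g''(s)/4+o(\delta^2)=d_\delta\,g'(s)\{1+o(1)\}.$$

So $4d_\delta/\delta^2\to g''(s)/g'(s)$ for every $s$. Then $g''/g'$ is constant, contrary to assumption.

Fix such a $\delta$. Let $Q_\infty$ be the criterion (5) with $w=1$ and regression function $\bar g(x^T\zeta)=g\{\eta(x^T\zeta)\}$. Its true line is $L_1$. By Lemma 2.1, $Q_\infty$ is continuous and vanishes only at $L_1$.

**Step 2.** We use the fact that a rapidly oscillating ridge function is almost orthogonal to fits in other directions; compare Shamir (2018). Put $T=X^T\theta$, $S=X^T\zeta$ and $\xi=r(X)-\bar g(S)$. Define

$$\Xi(u,s)=\int_0^u\{g(s+\delta\cos y)-\bar g(s)\}\,dy .$$

This is periodic in $u$, and A1 gives $|\Xi|+|\partial_s\Xi|\le Ce^{C|s|}$.

For $L\in K$ and bounded Lipschitz $m$, put $D=g\{m(X^Ta)+X^Tb\}-\bar g(S)$. Let $e=\theta-(a^T\theta)a$. Then $e\perp a$, and $e^T\theta=1-(a^T\theta)^2$ is bounded away from zero on $K$.

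The derivative $\partial_e$ in the direction $e$ does not act on $m(X^Ta)$. By A1,

$$|\partial_eD|\le C(|D|+e^{C|S|}),$$

with $C$ independent of $m$, $\omega$ and $L\in K$. Also

$$\partial_e\{\Xi(\omega T,S)\}=\omega(e^T\theta)\xi+(e^T\zeta)(\partial_s\Xi)(\omega T,S).$$

Gaussian integration by parts gives $E(D\,\partial_e\Xi)=E\{\Xi\,(D\,X^Te-\partial_eD)\}$. The Cauchy–Schwarz inequality now yields

$$|E(\xi D)|\le C(1+\|D\|^2)/\omega .$$

**Step 3.** The expectation in (5) is $\|\xi\|^2-2E(\xi D)+\|D\|^2$. Taking the infimum over $m$ gives, for large $\omega$,

$$\big|Q_v(L)-\|\xi\|^2-Q_\infty(L)\big|\le C\{1+Q_\infty(L)\}/\omega,\qquad L\in K.$$

The term $\|\xi\|^2$ does not depend on $L$, so $Q_v-\|\xi\|^2\to Q_\infty$ uniformly on $K$. The limit has its only zero at the interior point $L_1$, and has a positive minimum on $\partial K$. The true line is parallel to $\theta$ and so is not in $K$. All the assertions follow. ∎

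### A.5 Proof of Theorem 3.3

Put $\lambda=\|\zeta\|$. The function $(g')^2q''$ is continuous and grows at most exponentially, so its Gaussian convolution $\Gamma$ is real analytic. If $\Gamma\equiv0$, uniqueness of Laplace transforms gives $q''\equiv0$. Since $q$ is bounded, it would then be constant. This proves the first assertion.

Write $X=(W,V)$, where $W=X^T\zeta/\lambda$ and $V$ is the projection on $\zeta^\perp$. Then $T=X^T\theta=V^T\theta$. Define $\eta$, $\xi$ and $\xi_2$ by

$$g\{\eta(W)\}=E(r\mid W),\qquad \xi=r-g\{\eta(W)\},\qquad \xi_2(W)=E\{r\,(T^2-1)\mid W\}.$$

Since $f$ is even,

$$E(\xi\mid W)=0,\qquad E(\xi V\mid W)=0,\qquad E(\xi VV^T\mid W)=\xi_2\,\theta\theta^T.\tag{A.1}$$

The lines near $L_1$ correspond to the fits $m(W+V^T\tau)+V^Tb$, with $\tau,b\in\zeta^\perp$ and $\varrho=\|\tau\|+\|b\|$ small. Let $F(\tau,b)$ be the expectation in (5) for the particular choice $m=\eta$. Then $F(0,0)=Q_v(L_1)$.

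**Step 1: expansion of $\eta$.** Put $s=c+\lambda W$, and regard $H=\eta(W)$ as a function of $s$. Thus $g(H)=Eg(s+\delta f)$, where the expectation is over $T$, and $|H-s|\le C|\delta|$. Write $q_j=g^{(j)}(H)/g'(H)$ and $\sigma_\delta=\delta^2\mathrm{var}\{f(T)\}/2$. In this step, each $o(\delta^2)$ term is $o(\delta^2)$ for fixed $s$ and, by B1, is $O(\delta^2)$ uniformly in $s$.

Expanding $g(H)=Eg(s+\delta f)$ about $H$ gives

$$E(s+\delta f-H)=-q_2\sigma_\delta+o(\delta^2),\qquad E(s+\delta f-H)^2=2\sigma_\delta+o(\delta^2).$$

Differentiate the same identity once and twice in $s$, divide by $g'(H)$, and expand about $H$ again. This gives

$$H_s=1+\sigma_\delta(q_3-q_2^2)+o(\delta^2),\qquad q_2H_s^2+H_{ss}=q_2+\sigma_\delta(q_4-q_2q_3)+o(\delta^2).$$

Since $q''(H)=q_4-3q_2q_3+2q_2^3$, it follows that

$$\eta''(W)=\lambda^2\sigma_\delta\,q''(s)+o(\delta^2).$$

In particular, $\eta'$ and $\eta''$ are bounded. We also have, uniformly in $s$,

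$$\xi_2=g'(s)\{\delta f_2+O(\delta^2)\},\qquad g'(\eta)=g'(s)\{1+O(\delta)\}.$$

Dominated convergence gives

$$E\{\xi_2\,g'(\eta)\,\eta''\}=\tfrac12\delta^3\lambda^2f_2\,\mathrm{var}\{f(T)\}\,\Gamma(c)+o(\delta^3).\tag{A.2}$$

This is negative for small $\delta$ with $\delta f_2\Gamma(c)<0$. Fix such a $\delta$, small enough that also $|\xi_2g''(\eta)|\le g'(\eta)^2/2$ everywhere.

**Step 2: the Hessian of $F$.** Expand $g\{\eta(W+V^T\tau)+V^Tb\}$ to second order in $(\tau,b)$. Its derivatives up to that order are continuous and are dominated by $Ce^{C\|X\|}$. By (A.1),

$$\begin{aligned}F(\tau,b)-F(0,0)={}&E\{g'(\eta)^2\|\eta'\tau+b\|^2\}-E\big[\xi_2\,g''(\eta)\{\theta^T(\eta'\tau+b)\}^2\big]\\&-(\theta^T\tau)^2E\{\xi_2\,g'(\eta)\,\eta''\}+o(\varrho^2).\end{aligned}$$

The first two terms sum to at least half of the first, and the third is nonnegative by (A.2). Also by (A.2), $\eta'$ is not constant, so the first term is a positive definite form in $(\tau,b)$. Hence $F(\tau,b)\ge F(0,0)+c_0\varrho^2$ near the origin, for some $c_0>0$.

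**Step 3: refitting $m$ gains only $O(\varrho^4)$.** Change variables from $W$ to $u=W+V^T\tau$. The expectation in (5) becomes an expectation over independent standard normal $(u,V)$ with the weight

$$P=\exp\{uV^T\tau-(V^T\tau)^2/2\}.$$

Fix $u$, let $E_V$ denote expectation over $V$, and put

$$e_0=g\{c+\lambda(u-V^T\tau)+\delta f(T)\}-g\{\eta(u)+V^Tb\}.$$

Both $E_V(Pe_0)$ and $E_V(Pe_0V)$ vanish at $\tau=b=0$. The substitution $V\to-V$ shows that the first is an even function of $(\tau,b)$. Their derivatives in $(\tau,b)$ up to order two are bounded by $C\exp(C|u|+C\varrho^2u^2)$. So, for small $\varrho$,

$$|E_V(Pe_0)|\le C\varrho^2e^{u^2/8},\qquad \|E_V(Pe_0V)\|\le C\varrho\,e^{u^2/8}.\tag{A.3}$$

Now replace $\eta(u)$ by any other value $z$. The fitted value changes by $\Delta\kappa$, where

$$\Delta=g(z)-g\{\eta(u)\},\qquad \kappa=\int_{\eta(u)}^zg'(y+V^Tb)\,dy\Big/\int_{\eta(u)}^zg'(y)\,dy .$$

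By B1, uniformly in $z$,

$$\kappa\ge e^{-C|V^Tb|},\qquad \kappa=1+\rho\,V^Tb+O(\varrho^2\|V\|^2e^{C\|V\|}),$$

where $\rho$ is bounded and does not depend on $V$. Hence (A.3) gives $|E_V(Pe_0\kappa)|\le C\varrho^2e^{u^2/8}$. Restricting to $\|V\|\le1$ gives $E_V(P\kappa^2)\ge e^{-C|u|}/C$. Completing the square,

$$E_V\{P(e_0-\Delta\kappa)^2\}\ge E_V(Pe_0^2)-\frac{\{E_V(Pe_0\kappa)\}^2}{E_V(P\kappa^2)}\ge E_V(Pe_0^2)-C\varrho^4e^{u^2/4+C|u|}.$$

Integrating over $u$ yields $Q_v\ge F-C\varrho^4$. With Step 2, this shows that $L_1$ is a strict local minimum. It is not global, by Lemma 2.1. ∎

### A.6 Proof of Theorem 3.4

Normalize the weight, and work under the weighted law. Then $T=X^T\theta$ has density proportional to $\exp\{-2m_v(t)-t^2/2\}$. The projection of $X$ on $\theta^\perp$ is independent of $T$, and is normal with identity covariance.

If $\alpha=\pm\theta$, Theorem 3.1 applies directly. If $m_v$ has degree at most two, the weighted law is a nonsingular normal, and Theorem 3.1 applies after an affine change of variables. This proves (a).

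**Step 1: notation.** For (b), translate all lines so that $\beta=0$. Write $\alpha$ as a multiple of $k\theta+e$, where $e$ is a unit vector orthogonal to $\theta$. Let $Z$ be $X^Te$ minus its mean, and put

$$U=kT+Z,\qquad Y_s=U+sT\quad(0\le s<\infty),\qquad Y_\infty=T.$$

We construct the mean as a function $f(U)$, at first allowing complex values. Let $J_s(f)$ be the squared norm of the projection of $f(U)$ on the space

$$\mathcal S_s=\{m(Y_s)+b_1T+b_2Z\}.$$

For real $f$, the minimum of $Q_w$ over lines with the direction of $Y_s$ is $\|f\|^2-J_s(f)$.

Put $N_s(z)=E\exp\{zT-(k+s)^2T^2/2\}$ and $N=N_0$. The density of $Y_s$ is $\phi(y)N_s\{(k+s)y\}$. Let $\chi$ be $T$ or a bounded continuous function of $(T,U)$. Bayes' formula shows that $E(\chi\mid Y_s=y)$ is continuous in $(s,y)$. By uniform integrability,

$$\|E(\chi\mid Y_s)-E(\chi\mid U)\|\to0\qquad(s\to0).\tag{A.4}$$

For finite $s$, the space $\mathcal S_s$ is the orthogonal sum of the functions of $Y_s$ and the multiples of $T-E(T\mid Y_s)$. The variable $T-E(T\mid U)$ is nonzero and is orthogonal to every $f(U)$. So (A.4) gives, uniformly over $\|f\|=1$,

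$$J_s(f)=\|E(f\mid Y_s)\|^2+o(1)\qquad(s\to0).\tag{A.5}$$

Also $J_\infty(f)=\|E(f\mid T)\|^2+|E(fZ)|^2$.

By B2, $N$ is entire and $|N(z)|\le Ce^{C|z|^2}$. We use Hadamard's factorization theorem, as in the proof of Cramér's decomposition theorem. If $N$ had no zeros, it would be the exponential of a polynomial of degree at most two. The density proportional to $\exp\{-2m_v(t)-(1+k^2)t^2/2\}$ would then be normal, which is excluded. So $N(z_0)=N(\bar z_0)=0$ for some $z_0=x_0+iy_0$. Since $N$ is positive on the real axis, we may take $y_0>0$.

We now find $f$ and $0<s_0<s_1<\infty$ such that

$$J_{s_1}(f)>2\max\{J_{s_0}(f),J_\infty(f)\}.\tag{A.6}$$

**Step 2: the case $k\ne0$.** Take $f(u)=h(u)e^{i\omega u}$, where $h$ is real, smooth and compactly supported, with $\|h(U)\|=1$. For $s=\rho/\omega$,

$$E(f\mid Y_s)=e^{i\omega Y_s}E\{h(U)e^{-i\rho T}\mid Y_s\}.$$

By (A.4) and (A.5), as $\omega\to\infty$,

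$$J_{\rho/\omega}(f)\to E\big\{h(U)^2\,|N(kU-i\rho)|^2/N(kU)^2\big\}.$$

The zeros of $N$ are isolated, so there is $\rho_1>y_0$ with $N(x_0-i\rho_1)\ne0$. Choose the support of $h$ close enough to $x_0/k$ that the limit at $\rho_1$ exceeds twice the limit at $y_0$. The Riemann–Lebesgue lemma, applied conditionally on $T$, gives $J_\infty(f)\to0$. Thus (A.6) holds for large $\omega$, with $s_0=y_0/\omega$ and $s_1=\rho_1/\omega$.

**Step 3: the case $k=0$.** Now $U=Z$. Put $\kappa=\omega z_0$ and

$$f(u)=\exp\{\kappa u-(\kappa^2+|\kappa|^2)/2\}.$$

Then $\|f\|=1$ and $J_\infty(f)=(1+|\kappa|^2)e^{-|\kappa|^2}\to0$. Bayes' formula gives

$$E(f\mid Y_s=y)=e^{-|\kappa|^2/2}\,\frac{\phi(y-\kappa)\,N_s\{s(y-\kappa)\}}{\phi(y)\,N_s(sy)} .$$

We have $|\phi(y-\kappa)|^2/\phi(y)=e^{|\kappa|^2}\phi(y-2\,\mathrm{Re}\,\kappa)$. Hence, with $G$ standard normal,

$$\|E(f\mid Y_s)\|^2=E\,\frac{|N_s\{s(G+\bar\kappa)\}|^2}{N_s\{s(G+2\,\mathrm{Re}\,\kappa)\}} .$$

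By the Cauchy–Schwarz inequality, the ratio is at most $N_s(sG)$. This bound has mean one and converges to one as $s\to0$, so it is uniformly integrable. Using (A.5),

$$J_{\rho/\omega}(f)\to|N(\rho\bar z_0)|^2/N(2\rho x_0).$$

The limit is zero at $\rho=1$ and is positive at some $\rho_1>1$. Again (A.6) holds for large $\omega$.

**Step 4: the trap.** We have $J_s(f)=J_s(\mathrm{Re}f)+J_s(\mathrm{Im}f)$. By (A.6), one of these two real functions, again called $f$, satisfies

$$J_{s_1}(f)>\max\{J_{s_0}(f),J_\infty(f)\}.$$

It is smooth and satisfies the growth bound in B2. It is not affine, since otherwise $J_s(f)$ would be constant in $s$. Put $q_*=\|f\|^2-\max\{J_{s_0}(f),J_\infty(f)\}$.

Let $\mathcal A$ be the closed set of unit vectors whose projection on $\mathrm{span}(\theta,e)$ is a multiple, possibly zero, of $\theta$ or of $(k+s)\theta+e$ for some $s\ge s_0$. Then $\pm\alpha\notin\mathcal A$. The direction of $Y_{s_1}$ belongs to $\mathcal A$, and $Q_w<q_*$ on some line with that direction.

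If $a\in\partial\mathcal A$, its projection is a multiple of $\theta$ or of $(k+s_0)\theta+e$. Conditional on the components of $X$ orthogonal to $\theta$ and $e$, every fit with index $a$ then belongs to $\mathcal S_\infty$ or $\mathcal S_{s_0}$. Those components are independent of $(T,Z)$, so $Q_w(a,b)\ge q_*$ for every $b$.

Finally, the weighted density is bounded below on the unit ball. For $b\perp a$, reflection in the direction of $b$ shows that

$$\int_{\|x\|\le1}\{m(x^Ta)+x^Tb\}^2\,dx\ge\|b\|^2/C .$$

So $Q_w(a,b)\to\infty$ as $\|b\|\to\infty$, uniformly in $a$. For large $B$, the set $\{a\in\mathcal A,\ \|b\|\le B\}$ is therefore a trap. ∎

### A.7 Proof of Proposition 3.1

Fix $k$ and a compact set of lines. The class $\mathcal M_k$ is compact under locally uniform convergence. The summands are continuous in $(m,a,b)$ and have an integrable envelope, so the uniform law of large numbers applies (van der Vaart, 1998, Example 19.8). The sample criterion with this fixed $k$ thus converges uniformly to $Q^{(k)}+E[w(X)\{R-r(X)\}^2]$, where $Q^{(k)}$ is (5) with $m$ restricted to $\mathcal M_k$.

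Each $Q^{(k)}$ is continuous. By Lemma 2.1, $Q^{(k)}$ decreases to the continuous function $Q$, and Dini's theorem makes the convergence uniform on compact sets. A diagonal argument over $k$ and the sets $\{\|b\|\le k\}$ gives the first assertion.

Replacing $R_i$ by $\hat R_i$ changes $Q_n^{1/2}$ by at most $\{n^{-1}\sum_iw(X_i)(\hat R_i-R_i)^2\}^{1/2}$. This gives the second assertion.

Part (a) follows because $Q_n$ is continuous and the inequality defining a trap is strict. For (b), the distance property in Theorem 3.1 keeps all the paths in one compact set. The increase of $Q_n$ along any of them is at most twice the uniform error on that set. ∎
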